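# A Short Proof of the Oracle Property for Additive Quantile Regression With a Two-Fold Penalty

Claude

*Autonomous unpublished manuscript*

Lian (2012) estimated an additive conditional quantile function by splines with two SCAD penalties, one detecting zero components and the other linear components. We give a short proof of the oracle property of this estimator, namely the optimal convergence rate, consistent selection of the structure, and asymptotic normality of the slopes. The setting is the original one. The number of covariates is fixed, the estimator is a global minimizer, the smoothness is any $d>1/2$, and there are of order $n^{1/(2d+1)}$ knots. The tuning parameters tend to zero and, for the last two conclusions, do so more slowly than $n^{-d/(2d+1)}$. The proof uses convexity, the Rademacher contraction inequality, and the fact that a quantile regression fit does not move when a response moves without crossing it. The limiting covariance is stated with a necessary correction for the intercept.

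KEY WORDS: Contraction inequality; Oracle property; Partially linear additive models; SCAD penalty.

## 1. INTRODUCTION

In an additive model (Hastie and Tibshirani 1990), each covariate acts through an unknown function of its own. For a fixed level $\tau\in(0,1)$, the quantile version is

$$
Y_i=m(X_i)+\epsilon_i,\qquad m(x)=\mu_0+\sum_{j=1}^p m_{0j}(x_j),\qquad i=1,\dots,n, \tag{1}
$$

where the $(X_i,\epsilon_i)$ are independent copies of $(X,\epsilon)$ and $P(\epsilon\le 0\mid X)=\tau$. Some components may vanish and others may be linear. Lian (2012) proposed to recover this structure by applying the SCAD penalty (Fan and Li 2001) to the norm of each component and to the norm of its second derivative. The main result of that article is the oracle property, stated there as Theorems 1–3.

The original argument rests on uniform expansions of the loss adapted from He and Shi (1994). It also takes the positive eigenvalues of the Gram matrix of the B-spline second derivatives to be of order $1/K$, where $K$ is the number of basis functions, although the diagonal entries are of order $K^3$. For asymptotic normality it refers to Wang, Zhu, and Zhou (2009), whose theorem assumes smoothness $d\ge1$. Later work has addressed high-dimensional versions of the problem (Honda, Ing, and Wu 2017; Sherwood and Maidman 2022). The closest is Sherwood and Wang (2016). For a prespecified linear part and $d>1.5$, they showed that the oracle estimator is asymptotically normal and is a local minimizer of the penalized loss.

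The delicate range is $1/2<d\le1$. Because the quantile score is discontinuous, the usual arguments for normality require $K^3=o(n)$ up to logarithms (Welsh 1989; He and Shao 2000), whereas $d>1/2$ gives only $K^2=o(n)$. Conditions of the latter order have been reached by refined empirical process arguments in special designs. Examples are local functionals of a local basis (Chao, Volgushev, and Cheng 2017) and panels with fixed effects (Galvao, Gu, and Volgushev 2020).

In this article, we prove all three theorems for every $d>1/2$. One application of the contraction inequality to the loss gives both the rate and the selection result. For normality, we split the discontinuous part of the score into a Lipschitz term and a remainder. The contraction inequality handles the first. The remainders of different observations are exactly uncorrelated, even when evaluated at the fitted function, so a variance calculation handles the second. No chaining, covering numbers, or eigenvalue bounds are used.

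Several ingredients are borrowed. Localization by convexity is classical (Hjort and Pollard 1993), and contraction is a standard tool for the check loss (Belloni and Chernozhukov 2011). Proving consistency first and then using the flatness of the SCAD penalty follows Huang and Xie (2007) and Lian (2012). Our Lemma 1 is a variant of a lemma of Stone (1985). The invariance of the fit is due to Koenker and Bassett (1978), and Gibbs, Cherian, and Candès (2025) used a related leave-one-out property to study coverage. Our remainder is modeled on the martingales of the empirical distribution function (Shorack and Wellner 1986). To our knowledge, combining it with the invariance to obtain orthogonality (Lemma 4) is new.

Section 2 defines the estimator and states the results, and Section 3 discusses their scope. The Appendix contains the complete proofs.

## 2. TWO-FOLD SCAD PENALIZATION

### 2.1 Spline-Based Estimation

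Divide $[0,1]$ into $K$ equal intervals and consider splines of a fixed order $q$ on this partition. (This $K$ differs by a constant from the number of basis functions.) Let $V$ be the space of functions $g(x)=\mu+\sum_{j=1}^p g_j(x_j)$ with spline components. We make the decomposition unique by requiring $\sum_i g_j(X_{ij})=0$.

Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and put $\psi(y)=\tau-I\{y\le0\}$ and $\rho(y)=y\psi(y)$. The estimator $\hat g=\hat\mu+\sum_j\hat m_j$ is any global minimizer over $V$ of $L_n+J$, where

$$
L_n(g)=\frac1n\sum_{i=1}^n\rho\{Y_i-g(X_i)\},\qquad
J(g)=\sum_{j=1}^p p_{\lambda_1}(\|g_j\|)+\sum_{j=1}^p p_{\lambda_2}(\|g_j''\|). \tag{2}
$$

The tuning parameters $\lambda_1,\lambda_2\ge0$ are deterministic. Of the SCAD penalty with parameter $a>2$, we use only that it is continuous and nondecreasing, with

$$
p_\lambda(y)=\lambda y\quad(0\le y\le\lambda),\qquad p_\lambda(y)=(a+1)\lambda^2/2\quad(y\ge a\lambda). \tag{3}
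$$

### 2.2 Asymptotic Results

Order the covariates so that the first $p_1$ components are nonlinear, the next $s-p_1$ are linear with slope vector $\beta_0$, and the rest vanish. Here "linear" allows a constant term. The oracle space $V_0\subset V$ consists of the functions whose components are linear for $p_1<j\le s$ and zero for $j>s$.

Let $F(\cdot\mid x)$ and $f(\cdot\mid x)$ be the distribution function and density of $\epsilon$ given $X=x$. Let $\mathcal A$ be the space of square integrable additive functions of $X_1,\dots,X_{p_1}$, constants included. Let $h$ be the coordinatewise projection of $X^{(2)}=(X_{p_1+1},\dots,X_s)^T$ onto $\mathcal A$ with weight $f(0\mid X)$, and put $W=X^{(2)}-h(X)$. Thus

$$
E\{f(0\mid X)\,W\alpha(X)\}=0\quad\text{for all }\alpha\in\mathcal A. \tag{4}
$$

Define $\Xi_1=E\{f(0\mid X)WW^T\}$ and $\Xi_2=\tau(1-\tau)E(WW^T)$. We work under the following conditions of Lian (2012).

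(A1) $X$ takes values in $[0,1]^p$ and has a density that is continuous on this cube. Each marginal density lies between two positive constants.

(A2) $F(0\mid x)=\tau$ and $\inf_x f(0\mid x)>0$. The derivative $\partial f(y\mid x)/\partial y$ is continuous in $y$ and uniformly bounded.

(A3) $Em_{0j}(X_j)=0$ for all $j$. The function $m_{0j}$ is nonlinear for $j\le p_1$, linear with nonzero slope for $p_1<j\le s$, and zero for $j>s$.

(A4) For some $d>1/2$, the functions $m_{0j}$ and the additive components of $h$ are Hölder of order $d$. That is, the derivative of order $\lceil d\rceil-1$ is Hölder continuous with exponent $d-\lceil d\rceil+1$. The spline order satisfies $q\ge d+2$.

(A5) $\Xi_1$ and $\Xi_2$ are positive definite.

*Remark 1.* The space $\mathcal A$ displayed in Lian (2012) omits the constants. They must be included because the model has an intercept, as they are in Sherwood and Wang (2016). For example, let $p=s=1$ and $p_1=0$, with $X$ uniform and independent of $\epsilon$. Omitting the constants gives the variance $3\tau(1-\tau)/f(0)^2$, whereas the slope has the classical limiting variance $12\tau(1-\tau)/f(0)^2$. We also take $f$ to be conditional on all of $X$, which is how it is used in the original proofs.

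The first result allows the tuning parameters to vanish at any speed.

**Theorem 1.** Suppose that (A1)–(A4) hold, $K\asymp n^{1/(2d+1)}$, and $\lambda_1,\lambda_2\to0$. Then $\hat g$ exists with probability tending to 1, and

$$
\|\hat m_j-m_{0j}\|^2=O_p\big(n^{-2d/(2d+1)}\big),\qquad 1\le j\le p.
$$

When they do not vanish too quickly, the structure is recovered exactly.

**Theorem 2.** Suppose in addition that $n^{d/(2d+1)}\min(\lambda_1,\lambda_2)\to\infty$. Then, with probability tending to 1, $\hat m_j\equiv0$ for $j>s$ and $\hat m_j$ is linear for $p_1<j\le s$. Moreover, with probability tending to 1, $\hat g$ minimizes the unpenalized loss $L_n$ over $V_0$.

On this event, let $\hat\beta$ be the vector of slopes of $\hat m_{p_1+1},\dots,\hat m_s$.

**Theorem 3.** Under the conditions of Theorem 2 and (A5),

$$
\sqrt n(\hat\beta-\beta_0)=\Xi_1^{-1}\frac1{\sqrt n}\sum_{i=1}^nW_i\psi(\epsilon_i)+o_p(1)\ \xrightarrow{\ d\ }\ N\big(0,\Xi_1^{-1}\Xi_2\Xi_1^{-1}\big). \tag{5}
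$$

*Remark 2.* The theorems do not require the minimizer to be unique, the errors to have moments, or the joint density of $X$ to be bounded away from zero.

## 3. CONCLUSION

The oracle property of the two-fold penalized estimator follows from convexity, one maximal inequality, and the invariance of the quantile regression fit. The condition $d>1/2$ enters only through $K^2/n\to0$.

Like the original theorems, ours concern global minimizers in a fixed model. They say nothing about other local minimizers that an algorithm may return. Lian (2012, Theorem 4) also studied the choice of $\lambda_1,\lambda_2$ by an information criterion. That is a separate question, and we do not treat it.

## APPENDIX

Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line. Put $r=n^{-d/(2d+1)}$. Since $d>1/2$,

$$
K^{-d}\asymp\sqrt{K/n}\asymp r,\qquad \sqrt K\,r\asymp\sqrt n\,r^2\to0. \tag{A.1}
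$$

For a function $u$ on the cube, let $\|u\|_k=\{E|u(X)|^k\}^{1/k}$ and let $\|u\|_\infty$ be its supremum norm. Write $P_n$ and $P$ for the sample mean and the expectation over $Z=(X,\epsilon)$. Estimated functions are held fixed under $P$. By (A2), $f$ is bounded, since it is a density with bounded derivative. It is also bounded away from zero on a fixed neighborhood of $y=0$.

We use two published results.

* *Spline approximation* (de Boor 2001, chap. XII). A Hölder function of order $d\le q$ is within $CK^{-d}$ of a spline of order $q$ in the supremum norm. We may therefore fix $g_0\in V_0$ with $\|g_0-m\|_\infty\le Cr$.
* *Symmetrization and contraction* (Ledoux and Talagrand 1991, Lemma 6.3 and Theorem 4.12). Let $\phi(z,y)$ be $L$-Lipschitz in $y$ with $\phi(z,0)=0$, and let the $\sigma_i$ be independent random signs. For a separable, uniformly bounded class of functions $u$,
$$
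E\sup_u\big|(P_n-P)\phi\{Z,u(X)\}\big|\le4L\,E\sup_u\Big|\frac1n\sum_i\sigma_iu(X_i)\Big|.
$$

Lemmas 1–3 show that any function with nearly minimal loss is close to $m$. Theorems 1 and 2 then follow by comparing penalties, and Lemma 4 supplies the additional step for Theorem 3.

**Lemma 1.** Let $u(x)=\sum_ju_j(x_j)$ be bounded and let $k\in\{1,2\}$. There are constants $b_j$ such that $\|u_j-b_j\|_{L^k[0,1]}\le C\|u\|_k$, where $C$ does not depend on $u$.

*Proof.* By (A1), every point of $[0,1]$ is the $j$th coordinate of a point where the density of $X$ is positive. It therefore lies in a relatively open interval $I$ such that the density is bounded away from zero on $I\times B$, for some box $B$ in the other coordinates. Averaging $u$ over $B$ gives $u_j-b_I$ for a constant $b_I$. By Jensen's inequality, $\|u_j-b_I\|_{L^k(I)}\le C_I\|u\|_k$.

Finitely many such intervals cover $[0,1]$. If two of them meet, they share a subinterval, so $|b_I-b_{I'}|\le C\|u\|_k$. Any two are joined by a chain of overlapping intervals, so any one of the $b_I$ serves as $b_j$. □

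By Lemma 1, every $g\in V$ is a constant plus splines $v_j(x_j)$ with $\|v_j\|\le C\|g\|_2$. The constant is then also at most $C\|g\|_2$ in absolute value. Each $v_j$ is a polynomial of fixed degree on intervals of length $1/K$, so $\sup|v_j|\le C\sqrt K\|v_j\|$. Applying this to $g-g_0$ gives

$$
\|g-m\|_\infty\le C\sqrt K\,(\|g-m\|_2+r),\qquad g\in V. \tag{A.2}
$$

Let $U$ be the span of $V$ and $m_{01}(x_1),\dots,m_{0p}(x_p)$. Its dimension is $O(K)$.

**Lemma 2.** Let $\phi(z,y)$ be Lipschitz in $y$, uniformly in $z$ and $n$, with $\phi(z,0)=0$. For every $\delta>0$,

$$
E\sup_{u\in U,\ \|u\|_2\le\delta}\big|(P_n-P)\phi\{Z,u(X)\}\big|\le Cr\delta .
$$

In particular, $(P_n-P)\phi\{Z,u(X)\}=O_p(r^2)$ for any random $u\in U$ with $\|u\|_2=O_p(r)$.

*Proof.* Let $(e_l)$ be an orthonormal basis of $U$. By contraction and the Cauchy–Schwarz inequality, the expectation is at most

$$
C\delta\,E\Big[\sum_l\Big\{\frac1n\sum_i\sigma_ie_l(X_i)\Big\}^2\Big]^{1/2}\le C\delta\sqrt{\dim U/n}\le Cr\delta .
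$$

The last assertion follows from Markov's inequality, with $\delta$ a large multiple of $r$. □

For $g\in V$ and $u=g-m$, the excess risk is

$$
R(g)=E[\rho\{\epsilon-u(X)\}-\rho(\epsilon)]=E\int_0^{u(X)}\{F(y\mid X)-\tau\}\,dy .
$$

The inner integral lies between $cu^2/(1+|u|)$ and $Cu^2$. Using the Cauchy–Schwarz inequality for the middle bound below, we obtain

$$
R(g)\le C\|u\|_2^2,\qquad \|u\|_1^2\le CR(g)(1+\|u\|_1),\qquad \|u\|_2^2\le CR(g)(1+\|u\|_\infty). \tag{A.3}
$$

By (A.1) and (A.2), the last bound gives $\|u\|_2^2\le CR(g)(1+\sqrt K\|u\|_2)$. Hence

$$
R(g)\le t^2\quad\Longrightarrow\quad\|g-m\|_2\le C(t+\sqrt K\,t^2). \tag{A.4}
$$

**Lemma 3.** Let $t=t_n$ be deterministic with $t/r\to\infty$. With probability tending to 1, the following hold for all $g\in V$.

(a) If $R(g)\le t^2$, then $|L_n(g)-L_n(m)|\le2t^2$.

(b) If $L_n(g)\le L_n(g_0)+t^2/4$, then $R(g)\le t^2$.

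*Proof.* Apply Lemma 2 to $\phi(Z,y)=\rho(\epsilon-y)-\rho(\epsilon)$. By (A.4) and (A.1),

$$
\sup_{R(g)\le t^2}|L_n(g)-L_n(m)-R(g)|=O_p(rt+\sqrt K\,rt^2)=o_p(t^2).
$$

Suppose that this supremum is at most $t^2/4$, and that $n$ is so large that $R(g_0)<t^2/4$. Then (a) holds. If $R(g)>t^2$, the segment from $g_0$ to $g$ contains a point $g^\circ$ with $R(g^\circ)=t^2$, and $L_n(g^\circ)-L_n(g_0)>t^2/4$. By convexity, $L_n(g)-L_n(g_0)>t^2/4$ as well. This proves (b). □

Since (b) holds for every sequence with $t/r\to\infty$, the condition $L_n(g)\le L_n(g_0)$ forces $R(g)=O_p(r^2)$. By (A.4) and (A.2), uniformly over $g\in V$ with $L_n(g)\le L_n(g_0)$,

$$
\|g-m\|_2=O_p(r),\qquad\|g-m\|_\infty=o_p(1). \tag{A.5}
$$

Taking $t=1$ also shows that, with probability tending to 1, the set $\{g\in V:L_n(g)\le L_n(g_0)+1/4\}$ is bounded. On that event, no nonzero element of $V$ vanishes at all the $X_i$.

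*Proof of Theorem 1.* By (3), $0\le J\le C(\lambda_1^2+\lambda_2^2)\to0$. The boundedness just noted therefore shows that $\hat g$ exists with probability tending to 1. Moreover, $L_n(\hat g)\le L_n(g_0)+o(1)$. Lemma 3(b), with $t$ an arbitrarily small constant, gives $R(\hat g)=o_p(1)$, and so $\|\hat g-m\|_1=o_p(1)$ by (A.3). By Lemma 1, each $\hat m_j$ is within $o_p(1)$ of $m_{0j}$ in $L^1[0,1]$, up to an additive constant.

Call the terms $p_{\lambda_1}(\|g_j\|)$, $j\le s$, and $p_{\lambda_2}(\|g_j''\|)$, $j\le p_1$, *active*. All other terms of $J$ vanish on $V_0$. For $j\le s$, the function $m_{0j}$ is at positive $L^1$ distance from the constants. For $j\le p_1$, it is at positive $L^1$ distance from the linear functions. Also, since $q\ge3$, every spline $v$ satisfies

$$
\sup_{0\le x\le1}|v(x)-v(0)-v'(0)x|\le\|v''\|. \tag{A.6}
$$

Hence, with probability tending to 1, $\|\hat m_j\|\ge c$ for $j\le s$ and $\|\hat m_j''\|\ge c$ for $j\le p_1$. By (3), every active term of $J(\hat g)$ then takes its maximal value. Thus $J(\hat g)\ge J(g)$ for all $g\in V_0$, and consequently

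$$
L_n(\hat g)\le L_n(g)\quad\text{for all }g\in V_0. \tag{A.7}
$$

Now (A.5) gives $\|\hat g-m\|_2=O_p(r)$. By Lemma 1, $\hat m_j-m_{0j}=v+b$, where $v\in U$, $\|v\|=O_p(r)$, and $b$ is a constant. Taking sample means gives $b=-P_nm_{0j}-P_nv$. Here $P_nm_{0j}=O_p(n^{-1/2})$ by (A3), and $P_nv=Pv+O_p(r^2)=O_p(r)$ by Lemma 2. Therefore $\|\hat m_j-m_{0j}\|=O_p(r)$. □

*Proof of Theorem 2.* Let $\lambda=\min(\lambda_1,\lambda_2)$ and $t=\sqrt{r\lambda}$, so that $r=o(t)$ and $t=o(\lambda)$. For $j>s$, put $w_j=\hat m_j$. For $p_1<j\le s$, let $w_j$ be $\hat m_j$ minus its $L^2[0,1]$ projection onto the linear functions, so that $\|w_j\|\le\|\hat m_j''\|$ by (A.6). Set

$$
w=\sum_{j>p_1}w_j(x_j),\qquad\omega=\sum_{j>p_1}\|w_j\|,\qquad g^*=\hat g-w\in V_0 .
$$

Since $\|w_j\|\le\|\hat m_j-m_{0j}\|$, Theorem 1 gives $\omega=O_p(r)$. With probability tending to 1, we therefore have $\omega\le t\le\lambda$ and $\|\hat g-m\|_2\le t$, and the active terms of $J(\hat g)$ are maximal. By (3) and the monotonicity of the penalty,

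$$
J(\hat g)-J(g^*)\ge\sum_{j>s}p_{\lambda_1}(\|w_j\|)+\sum_{p_1<j\le s}p_{\lambda_2}(\|w_j\|)\ge\lambda\omega .
$$

Suppose that $\omega>0$, and extend the step from $\hat g$ to $g^*$ to the point $\tilde g=\hat g-(t/\omega)w$. Both $\hat g$ and $\tilde g$ are within $Ct$ of $m$ in $\|\cdot\|_2$, so both have excess risk at most $Ct^2$. Convexity and Lemma 3(a), applied with a fixed multiple of $t$, give

$$
L_n(g^*)-L_n(\hat g)\le\frac\omega t\{L_n(\tilde g)-L_n(\hat g)\}\le Ct\omega .
$$

For large $n$ we have $Ct<\lambda$, so $g^*$ has a smaller penalized loss than $\hat g$, a contradiction. Hence $\omega=0$ and $\hat g\in V_0$. By (A.7), $\hat g$ minimizes $L_n$ over $V_0$. □

It remains to study the unpenalized fit on $V_0$, and we first break ties. Let $\Omega$ be the event that no nonzero element of $V_0$ vanishes at all the $X_i$. It depends only on the covariates, and $P(\Omega)\to1$. On $\Omega$, the minimizers of $L_n$ over $V_0$ form a nonempty compact convex set. Fix a deterministic ordered basis of $V_0$, and let $\bar g$ be the minimizer with lexicographically smallest coordinates. Off $\Omega$, put $\bar g=g_0$. Then (A.5) applies to $\bar u=\bar g-m$.

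Write $G(x,y)=F(y\mid x)-\tau$, with positive and negative parts $G^+$ and $G^-$, and define

$$
\ell(Z,y)=\frac{G^+(X,y)}{\tau}\,I\{\epsilon\le0\}-\frac{G^-(X,y)}{1-\tau}\,I\{\epsilon>0\}.
$$

This function is bounded, is uniformly Lipschitz in $y$, and vanishes at $y=0$. It satisfies $E\{\ell(Z,y)\mid X\}=G(X,y)$.

**Lemma 4.** Let $\eta=\eta_n\in V_0$ be deterministic with $\|\eta\|_\infty\le C$. Then

$$
P_n\,\eta(X)\ell\{Z,\bar u(X)\}=P_n\,\eta(X)\psi(\epsilon)+o_p(n^{-1/2}).
$$

*Proof.* Define $M$ by

$$
\psi(\epsilon-y)=\psi(\epsilon)-\ell(Z,y)-M(Z,y), \tag{A.8}
$$

that is, $M(Z,y)=I\{\epsilon\le y\}-I\{\epsilon\le0\}-\ell(Z,y)$. Given $X$, it has mean zero. It vanishes on $\{\epsilon>y\}$ when $y\ge0$, and on $\{\epsilon\le y\}$ when $y<0$. Therefore, for every $y$,

$$
E[M(Z,y)I\{\epsilon>y\}\mid X]=E[M(Z,y)I\{\epsilon<y\}\mid X]=0. \tag{A.9}
$$

Let $M_i=M\{Z_i,\bar u(X_i)\}$ if $\Omega$ occurs and $Y_i\ne\bar g(X_i)$, and let $M_i=0$ otherwise. We claim that the $M_i$ are conditionally orthogonal given the covariates.

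On $\Omega$, suppose that $Y_i\ne\bar g(X_i)$, and move $Y_i$ to any other value strictly on the same side of $\bar g(X_i)$. In a neighborhood of $\bar g$, this changes $L_n$ by an additive constant. By convexity, $\bar g$ remains a minimizer, and the old and new sets of minimizers agree near $\bar g$. A lexicographically smaller minimizer would produce, along a segment, smaller ones arbitrarily near $\bar g$. So $\bar g$ is unchanged.

Now fix all the data except $\epsilon_i$. By this invariance, the values of $\epsilon_i$ that give a positive $i$th residual, if there are any, form a half-line $(y,\infty)$ on which $\bar g$ is constant and $\bar u(X_i)=y$. (Two such half-lines intersect, so they have the same fit and coincide.) Likewise, the values that give a negative residual, if there are any, form a half-line $(-\infty,y')$ on which $\bar g$ is constant and $\bar u(X_i)=y'$. Elsewhere $M_i=0$.

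For $k\ne i$, the variable $M_k$ depends on $\epsilon_i$ only through $\bar g$, so it is constant on each half-line. By (A.9), $M_iM_k$ integrates to zero over each of them, which proves the claim. Since $\bar g$ is symmetric in the observations,

$$
E\Big\{\frac1{\sqrt n}\sum_i\eta(X_i)M_i\Big\}^2=\frac1n\sum_iE\{\eta(X_i)^2M_i^2\}\le C\,EM_1^2\to0. \tag{A.10}
$$

The limit holds because $M_1$ is bounded and, by (A.5),

$$
|M_1|\le I\{|\epsilon_1|\le\|\bar u\|_\infty\}+C\|\bar u\|_\infty=o_p(1).
$$

Finally, at most $D=\dim V_0=O(K)$ residuals vanish, almost surely. Indeed, given the covariates, any $D+1$ responses have a joint density, while their fitted values lie in a fixed subspace of dimension at most $D$. On $\Omega$, the directional derivatives of $L_n$ at $\bar g$ along $\pm\eta$ are nonnegative, so

$$
\big|P_n\,\eta(X)\psi\{\epsilon-\bar u(X)\}\big|\le CD/n=o(n^{-1/2}).
$$

Substitute (A.8) into the left side. The $M$ terms with nonzero residual contribute $o_p(n^{-1/2})$ by (A.10), and the others contribute $O(D/n)$. The lemma follows. □

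*Proof of Theorem 3.* By (A4), $W$ is a bounded function of $X$. Replacing the components of $h$ by their spline approximations gives a vector $\tilde W$ with coordinates in $V_0$ and $\|\tilde W-W\|_\infty\le Cr$. Since $E\{\psi(\epsilon)\mid X\}=0$, we have $P_n(\tilde W-W)\psi(\epsilon)=O_p(r/\sqrt n)$. Applying Lemma 4 and then Lemma 2 to each coordinate, we obtain

$$
\begin{aligned}
P_nW\psi(\epsilon)&=P_n\tilde W\ell\{Z,\bar u(X)\}+o_p(n^{-1/2})\\
&=P\,\tilde WG\{X,\bar u(X)\}+O_p(r^2)+o_p(n^{-1/2})\\
&=P\,f(0\mid X)W\bar u(X)+O_p(r^2)+o_p(n^{-1/2}).
\end{aligned}
$$

The last step uses $|G(x,y)-f(0\mid x)y|\le Cy^2$, $\|\tilde W-W\|_\infty\le Cr$, and $\|\bar u\|_2=O_p(r)$.

Let $\bar\beta$ be the slope vector of $\bar g$. Then $\bar u-W^T(\bar\beta-\beta_0)\in\mathcal A$, so (4) gives

$$
P\,f(0\mid X)W\bar u(X)=\Xi_1(\bar\beta-\beta_0).
$$

As $r^2=o(n^{-1/2})$ by (A.1), the expansion in (5) holds for $\bar\beta$, whichever basis was used to break ties.

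Choose the basis so that the first coordinate is a given slope, and then so that it is the negative of that slope. The two resulting fits attain the smallest and largest values of this slope among all minimizers of $L_n$ over $V_0$. By Theorem 2, the corresponding coordinate of $\hat\beta$ lies between them with probability tending to 1. The expansion therefore holds for $\hat\beta$. The vectors $W_i\psi(\epsilon_i)$ are independent and identically distributed with mean zero and covariance $\Xi_2$, so the central limit theorem completes the proof. □
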